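# Condensation in Online Sparse PCA: Exact Dynamics below the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low signal-to-noise ratio, the scaling limit of Oja's method with iterative soft thresholding has been described by a Laplace steady state that is independent of the signal. We show that this description misses a fixed fraction of the estimate. We treat the Gaussian spiked covariance model in dimension $p$, with a bounded i.i.d. spike, a Gaussian initialization, a constant step size $\tau$ and a threshold $\beta>\tau^2/\sqrt2$. Suppose that the signal-to-noise ratio is below $\beta^2/\tau^3$ and that the limiting overlap tends to zero. Then a fraction $1-\tau^4/(2\beta^2)$ of the squared norm condenses on a vanishing fraction of the coordinates. We find the exact number and sizes of these coordinates after $k$ samples, for $p\ll k\ll p^{3/2}$. At a time of order $p^{3/2}$, whose limiting law is explicit, they collapse to one coordinate. If the initial overlap is positive, the condensate lies on the true support, however weak the signal. If the start is random, it selects a random coordinate, and the overlap stays negligible for any polynomial number of samples. Finally, $\beta^2/\tau^3$ is the exact threshold below which a small initial overlap dies out in the scaling limit. It exceeds the threshold $\tau/2$ of the plain Oja method.

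## I. Introduction

Let $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb R^p$ be a stream from the spiked covariance model [1],

$$\mathbf y_k=\sqrt{\omega/p}\;c_k\boldsymbol\xi+\mathbf a_k, \tag{1}$$

with independent $c_k\sim\mathcal N(0,1)$ and $\mathbf a_k\sim\mathcal N(0,I_p)$. The vector $\boldsymbol\xi$ is sparse and unknown, and $\omega$ is the signal-to-noise ratio (SNR). A natural online estimator alternates a step of Oja's method [2] with soft thresholding and a normalization. Wang and Lu [3] named it OIST and described its limit as $p\to\infty$ by a nonlinear PDE.

Their steady-state analysis led to two conclusions. First, at low SNR the coordinates of the estimate settle into the Laplace law

$$\lambda(dx)=\frac{\beta}{\tau^2}e^{-2\beta|x|/\tau^2}dx, \tag{2}$$

independently of $\boldsymbol\xi$, so the estimate is uninformative. Second, in their experiments thresholding lowers the critical SNR. They left a detailed study of the transition for later work.

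Our starting point is a mismatch in (2). The algorithm keeps the mean square of the coordinates equal to one, whereas $\lambda$ has second moment $\tau^4/(2\beta^2)$. For the parameters of [3] this is $0.43$. Where is the rest of the norm?

We answer this question for the algorithm itself, over any polynomial number of samples, in the low-SNR regime (U) defined in Section III. The missing norm sits on about $p^3/k^2$ coordinates of size about $k/p$. They compete until one remains. Both conclusions of [3] then need qualification. With a positive initial overlap, the large coordinates lie on the support of $\boldsymbol\xi$ even though the cosine similarity vanishes. With a sufficiently small initial overlap, a threshold $\beta>\tau^2/\sqrt2$ raises the critical SNR.

Earlier exact analyses concern shorter times. The scaling limit was developed in [4] for Lipschitz nonlinearities and $O(p)$ samples, and [5] gives general limit theorems for summary statistics of stochastic gradient methods. Dey [6] treats the plain Oja method at the scale $p\log p$. Kumar and Sarkar [7] obtain error rates by thresholding the Oja vector. To our knowledge, condensation has not been described for these algorithms.

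The mechanism has relatives in statistical physics. At equilibrium, joint $\ell_1$ and $\ell_2$ constraints can make one coordinate macroscopic [8], [9]. The competition between large coordinates is a form of Lifshitz–Slyozov coarsening [10], close to the linear model of Carr and Penrose [11], and we use their change of variables. The idea that diffusion selects an exponential profile is from the work of Conlon, Dabkowski and Wu on that model [12], [13]. Those works study a deterministic equation. Here the system is finite and random, the small coordinates can seed new large ones, and the signal feeds back into the dynamics.

Section II specifies the algorithm, and Section III states the condensation theorems. Section IV treats the steady state and its phase transition. Section V completes the proofs.

## II. The Online Algorithm and Its Scaling Limit

OIST is the recursion

$$\widetilde{\mathbf x}_k=\mathbf x_{k-1}+\frac\tau p\,\mathbf y_k\mathbf y_k^T\mathbf x_{k-1},\qquad \mathbf x_k=\sqrt p\,\frac{\eta(\widetilde{\mathbf x}_k)}{\|\eta(\widetilde{\mathbf x}_k)\|}, \tag{3}$$

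where $\eta(x)=x-(\beta/p)\operatorname{sgn}x$ acts on each coordinate. The parameters do not depend on $p$. **We assume throughout that $\beta>\tau^2/\sqrt2$**, and we put

$$v=\frac{\tau^4}{2\beta^2}<1,\qquad m=1-v,\qquad \omega_*=\frac{\beta^2}{\tau^3}=\frac{\tau}{2v}.$$

The entries $\xi^i$ are i.i.d. from a law $\pi$ on $[0,\infty)$ with second moment one and finite essential supremum $\xi_{\max}$. Let $\rho=\pi(\xi\ne0)$. The initial estimate is $\mathbf x_0=\sqrt p\,\mathbf z_0/\|\mathbf z_0\|$, where

$$\mathbf z_0=\alpha_0\mathbf 1+\alpha_1\boldsymbol\xi+\mathbf g_0,\qquad \alpha_0,\alpha_1\ge0,$$

and $\mathbf g_0\sim\mathcal N(0,I_p)$ is independent of everything else. Thus $\alpha=(\alpha_0,\alpha_1)=0$ is a random start, and any other $\alpha$ gives a positive initial overlap. Signed priors are covered when $\alpha_0=0$, by flipping coordinates and reading $|\xi|$ for $\xi$.

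Write $\mu^p_k$ for the empirical law of the pairs $(x^i_k,\xi^i)$, and $Q^p_k$ for the cosine similarity of $\mathbf x_k$ and $\boldsymbol\xi$. To any law $\mu$ of $(x,\xi)$ we attach the numbers

$$Q=\langle x\xi,\mu\rangle,\quad \kappa=\frac1{1+\omega Q^2},\quad \theta=\kappa\tau\omega Q,\quad b=\kappa\beta\langle|x|,\mu\rangle-\theta Q-\frac{\tau^2}2, \tag{4}$$

and $e=\max(|b|,|Q|)$. The scaling limit is

$$dX_s=(b_sX_s+\theta_s\xi-\kappa_s\beta\operatorname{sgn}X_s)\,ds+\tau\,dW_s, \tag{5}$$

where the coefficients are computed from the law of $(X_s,\xi)$, and $\mathbf EX_0^2=1$. After the time change $dt=\kappa_s\,ds$, this law solves the PDE of [3] with $t=k/p$.

Since $\operatorname{sgn}$ is monotone, two solutions with prescribed coefficients and the same noise obey a Gronwall bound in $L^1$. Picard iteration then gives local existence and uniqueness for (5), and continuity in the parameters. Itô's formula gives $\frac d{ds}\mathbf EX_s^2=2b_s(\mathbf EX_s^2-1)$. Hence $\mathbf EX_s^2=1$, and the solution is global.

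The *limit solution* starts from $X_0=A_0(\alpha_0+\alpha_1\xi+g_0)$, where $A_0$ normalizes the second moment. Put $A_s=A_0\exp\int_0^sb$ and

$$B_s=\int_0^s\frac{\kappa\beta}{A},\qquad H_s=\alpha_1+\int_0^s\frac\theta A,\qquad M_s=\tau\int_0^s\frac{dW}A,\qquad V_s=\int_0^s\frac{\tau^2}{A^2}. \tag{6}$$

Then

$$\frac{X_s}{A_s}=F_s-\int_0^s\operatorname{sgn}X\,dB,\qquad F_s=\alpha_0+H_s\xi+g_0+M_s. \tag{7}$$

Given $\xi$, the variable $F_s$ is Gaussian with variance $\Sigma_s=1+V_s$. A coordinate that has never visited zero has size $A_s(|F_s|-B_s)$.

## III. Dynamics in High Dimensions: Condensation

The results of this section assume:

> **(U)** $0<\omega<\omega_*$, and the overlap $Q_s$ of the limit solution tends to $0$.

Theorem 4 shows that (U) holds for every $\omega\in(0,\omega_*)$ if $\alpha$ is zero or small enough. It also holds for every $\alpha$ if $\omega$ is small enough. Fix any $K\ge2$. We follow the algorithm for $p^K$ samples.

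### A. The Coarsening Law

**Theorem 1.** *Assume (U). Fix $\varepsilon,r>0$ and a bounded function $f(x,\xi)$ that is uniformly Lipschitz in $x$. There is a constant $T$ such that, for all large $p$, the following hold with probability at least $1-\varepsilon$.*

*(a) For all $Tp\le k\le p^K$, we have $|Q^p_k|\le\varepsilon$ and $|\langle f,\mu^p_k\rangle-\langle f,\lambda\otimes\pi\rangle|\le\varepsilon$.*

*(b) For all $Tp\le k\le p^{3/2}/T$, with $t=k/p$,*

$$\left|\frac{\beta^2t^2}{2mp}\,\#\Big\{i:|x^i_k|>r\,\frac{\beta t}2\Big\}-e^{-r}\right|\le\varepsilon .$$

**Remark 1.** There are about $2mp/(\beta t)^2$ large coordinates, and their sizes are exponential with mean $\beta t/2$. Their squares add up to $mp$, which is exactly the amount missing from (2). This law does not depend on $\pi$, $\omega$ or $\alpha$.

### B. Collapse to One Coordinate

Let $Y_1>Y_2>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $e^{-y}dy$. Let $k_c$ be the last $k\le p^K$ at which two coordinates of $\mathbf x_k$ exceed $\log^2p$ in modulus.

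**Theorem 2.** *Assume (U). As $p\to\infty$,*

$$\frac{\beta\,k_c}{\sqrt m\,p^{3/2}}\ \Longrightarrow\ \int_{-\infty}^{Y_2}\Big(\sum_j(Y_j-y)_+^2\Big)^{-1/2}dy. \tag{8}$$

*Moreover, with probability tending to one there is a single index $I$ such that, uniformly for $k_c<k\le p^K$,*

$$(x^I_k)^2=(m+o(1))\,p,\qquad \max_{i\ne I}|x^i_k|=O(\log p).$$

### C. The Location of the Condensate

**Theorem 3.** *Assume (U).*

*(a) If $\alpha\ne0$, then $\xi^I\to\xi_{\max}$ in probability. For every $\varepsilon>0$ there is $T$ such that, for all large $p$ and with probability at least $1-\varepsilon$,*

$$\Big|\frac1p\sum_{i:\,\xi^i\ne0}(x^i_k)^2-(m+v\rho)\Big|\le\varepsilon\qquad\text{for all }Tp\le k\le p^K.$$

*(b) If $\alpha=0$, then $\xi^I$ converges in law to $\pi$.*

**Example 1.** The experiments in [3] use $\tau=0.5$, $\beta=0.27$, $\rho=0.05$ and, up to normalization, $\alpha=(1,0)$. Here $m\approx0.571$. Whenever (U) holds, about $59\%$ of the squared norm ends up on the $5\%$ of coordinates that form the support. The large coordinates reveal only a vanishing part of the support, which is why the cosine similarity does not detect them.

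## IV. Steady State Analysis and the Phase Transition

**Theorem 4.** *The limit solution has the following properties.*

*(a) For each $\omega<\omega_*$, we have $Q_s\to0$ if $\alpha$ is zero or sufficiently small. For each $\alpha$, we have $Q_s\to0$ if $\omega$ is sufficiently small.*

*(b) If $\alpha\ne0$, then $Q_s>0$ for all $s$. If in addition $\omega>\omega_*$, then $Q_s$ does not tend to $0$.*

**Remark 2.** The plain Oja method has threshold $\tau/2$ [3], which is smaller than $\omega_*$. In Example 1 the two values are $0.25$ and $0.583$. Between them, the plain method sustains any nonzero initial overlap, while OIST loses a small one.

From now on $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $\varepsilon$ be small. Let $X$ solve (5), with $0\le\xi\le\xi_{\max}$ and $\mathbf E\xi^2\le1+\varepsilon$. Suppose that $e_s\le\varepsilon$ on $[0,T]$, where $T\le\varepsilon^{-17}$, and that either*

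*(i) $T\ge\varepsilon^{-16}$, or*

*(ii) $T\ge\varepsilon^{-1/5}$ and $\mathbf P(|X_0|>\varepsilon^{-1/8})\le\varepsilon^3$.*

*Then*

$$|b_T|\le v\varepsilon+C\varepsilon^{3/2},\qquad |Q_T|\le\frac{\omega}{\omega_*}\,\varepsilon+C\varepsilon^{3/2},$$

*and the law of $(X_T,\xi)$ is within $C\varepsilon$ of $\lambda\otimes\mathrm{law}(\xi)$ in total variation. The constants are uniform for bounded $\omega$.*

*Proof.* **Step 1: visits to zero.** We show that $X$ visits zero by time $T/2$, except with probability $C\varepsilon^3$.

On $|x|\le\varepsilon^{-1/2}$ the drift points toward zero with speed at least $\beta/2$. Use $e^{c|x|}$ as a Lyapunov function. A path started in $|x|\le\varepsilon^{-1/8}$ then stays in this region until time $T$, and visits zero by time $T/2$, except with probability $\exp(-\varepsilon^{-c})$. This settles case (ii).

In case (i), define $A,M,V$ with $A_0=1$. Before the first zero, $|X_s|/A_s\le|X_0|+\operatorname{sgn}(X_0)M_s$. By the reflection principle, the probability of no zero is at most $V_{T/2}^{-1/2}$. This suffices if $V_{T/2}\ge\varepsilon^{-6}$.

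Otherwise some $s\in[1,T/2]$ has $A_s\ge c\varepsilon^{-5}$. Given $(X_0,\xi)$, on the event of no zero $X_s$ equals a Gaussian variable with standard deviation $A_s\sqrt{V_s}\ge c\varepsilon^{-5}$. That event therefore has probability at most $\mathbf P(|X_s|>\varepsilon^{-2})+C\varepsilon^3\le C\varepsilon^3$.

**Step 2: linearization.** Let $P_r$ be the semigroup of $dX=-\beta\operatorname{sgn}X\,ds+\tau\,dW$. It is reversible for $\lambda$. Inner products and norms in this proof are in $L^2(\lambda)$.

Fix $\xi$, and let $[x]$ denote $x$ clipped at $\pm\varepsilon^{-1/2}$. Consider the diffusion with drift $-\beta\operatorname{sgn}x+h_s(x)$, where

$$h_s(x)=b_s[x]+\theta_s\xi+(1-\kappa_s)\beta\operatorname{sgn}x .$$

We have $\|h_s\|_\infty\le C\sqrt\varepsilon$ and $\|h_s\|\le C\varepsilon$. Suppose that a mean-zero function $d_s$ solves $\frac d{ds}\langle d,\phi\rangle=-\frac{\tau^2}2\langle d',\phi'\rangle+\langle j,\phi'\rangle$ for all test functions $\phi$. The Poincaré inequality for $\lambda$ [16] gives

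$$\tfrac d{ds}\|d\|^2\le-c\|d\|^2+C\|j\|^2. \tag{9}$$

Let $1+f_s$ be the $\lambda$-density of the clipped diffusion started from $\lambda$. Let $f^{(1)}$ solve the equation above with $j=h$ and $f_0^{(1)}=0$. We use (9) three times.

- With $j=h(1+f)$, it gives $\|f_s\|\le C\varepsilon$.
- With $j=hf$, it gives $\|f_s-f^{(1)}_s\|\le C\varepsilon^{3/2}$.
- With $j=hd$, it shows that the difference of two densities decays exponentially.

By Girsanov's theorem, the clipped diffusion started at zero has a density of bounded norm one time unit later. Apply the strong Markov property at the first zero of $X$, and use Step 1. The law of $(X_T,\xi)$ is then within $C\varepsilon^3$ in total variation of the law with conditional density $1+f_T$. Both laws have bounded second moments, so their first moments differ by at most $C\varepsilon^{3/2}$.

**Step 3: the two responses.** Duhamel's formula and reversibility give

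$$\langle f_T^{(1)},\phi\rangle=\int_0^T\langle h_{T-r},(P_r\phi)'\rangle\,dr,\qquad \int_0^\infty\langle\psi',(P_r\phi)'\rangle\,dr=\frac2{\tau^2}\operatorname{Cov}_\lambda(\psi,\phi). \tag{10}$$

For $\phi=x$, the function $(P_r\phi)'$ is even and nonnegative, so only the term $\theta\xi$ contributes. Hence

$$|Q_T|\le\tau\omega\varepsilon\cdot\frac{2v}{\tau^2}+C\varepsilon^{3/2}=\frac\omega{\omega_*}\varepsilon+C\varepsilon^{3/2}.$$

For $\phi=|x|$, the function $(P_r\phi)'$ is odd and has the sign of $x$, by comparison for the reflected diffusion. Also $1-\kappa=O(\varepsilon^2)$ and $\beta\langle|x|,1\rangle=\tau^2/2$. Hence

$$|b_T|\le\frac{\beta\varepsilon}{\tau^2}\operatorname{Cov}_\lambda(x^2,|x|)+C\varepsilon^{3/2}=v\varepsilon+C\varepsilon^{3/2}.\qquad\blacksquare$$

**Lemma 2.** *If the limit solution has $Q_s\to0$, or if $\omega=0$, then $e_s\to0$ and the law of $(X_s,\xi)$ tends to $\lambda\otimes\pi$ in total variation.*

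*Proof.* In both cases $\theta_s\to0$ and $\kappa_s\to1$. For $a\ge0$, let $\nu_a$ be the stationary law of the diffusion on $[0,\infty)$ with reflection at zero, drift $-ax-\beta$ and noise $\tau\,dW$. Stationarity of its second moment gives

$$\beta\langle x,\nu_a\rangle-\tau^2/2=-a\langle x^2,\nu_a\rangle\ge-av. \tag{11}$$

If $\liminf b_s\ge-a$, comparison shows that every limit point of the law of $|X_s|$ stochastically dominates $\nu_a$. Then (4) and (11) give $\liminf b_s\ge-av$. Since $v<1$, it follows that $\liminf b_s\ge0$.

If $\liminf b_s>0$, then $A_s\to\infty$ while $B_s$ stays bounded. By (7) this forces $\mathbf EX_s^2\to\infty$, which is impossible. So $b_{s_n}\to0$ along some sequence $s_n\to\infty$. Limit points of the law of $|X_{s_n}|$ dominate $\nu_0$ and have the same mean, so they equal $\nu_0$.

From time $s_n$, run the diffusion $X^*$ with drift $-\beta\operatorname{sgn}x$ and the same noise. Choose its start so that $|X^*_{s_n}|\sim\nu_0$ and $\mathbf E|X_{s_n}-X^*_{s_n}|\to0$. The law of $|X^*|$ stays equal to $\nu_0$. Thus $\Delta=\mathbf E|X-X^*|$ satisfies $\Delta'\le|b|+o(1)\le\beta\Delta+o(1)$. It follows that $|b|\le\varepsilon$ on arbitrarily long and arbitrarily late intervals, for every $\varepsilon$.

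Lemma 1(i) now keeps $|b|$ below $\varepsilon$ forever, and it gives the convergence in total variation. When $\omega=0$ its proof needs no bound on $Q$, and $Q_s\to0$ follows from that convergence. ∎

*Proof of Theorem 4.* (a) Let $\omega<\omega_*$, and fix $\vartheta$ with $\max(v,\omega/\omega_*)<\vartheta<1$. Suppose that $e\le\varepsilon$ on one interval of length $\varepsilon^{-16}$, with $\varepsilon$ small. Lemma 1 and continuity give $e\le\vartheta\varepsilon$ ever after. Iteration gives $e_s\to0$.

By Lemma 2 and continuity in the parameters, the set of $(\omega,\alpha)$ with $\omega<\omega_*$ and $Q_s\to0$ is therefore relatively open. It contains the points with $\omega=0$. It also contains those with $\alpha=0$, where $Q\equiv0$ by symmetry and uniqueness.

(b) Delete the term $\theta\xi$ from (5) and keep the other coefficient functions. Let $U_{r,s}(x)$ be the mean at time $s$ of this diffusion started from $x$ at time $r$. The function $U_{r,s}$ is odd, nondecreasing and $(A_s/A_r)$-Lipschitz. It is positive for $x>0$, because paths that visit zero contribute nothing to the mean. Duhamel's formula reads

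$$Q_s=\mathbf E[\xi\,U_{0,s}(X_0)]+\tau\omega\int_0^s\kappa_rQ_r\,\mathbf E[\xi^2U'_{r,s}(X_r)]\,dr .$$

The first term is positive when $\alpha\neq0$, so $Q$ has no first zero.

Suppose that $\omega>\omega_*$ and $Q_s\to0$. By Lemma 2, $U_{s-r,s}\to P_rx$ locally uniformly, so the derivatives converge weak-$*$. Together with convergence in total variation, this gives $\mathbf E[\xi^2U'_{s-r,s}(X_{s-r})]\to\langle1,(P_rx)'\rangle$. By (10), $\tau\omega$ times this limit has integral $\omega/\omega_*>1$.

Hence $Q_s\ge(1+c)\min_{[s-R,s]}Q$ for some $R$ and all large $s$. This fails whenever $Q$ attains a running minimum, and such times are arbitrarily large. ∎

**Remark 3.** The condition $v<1$ is necessary for condensation in the scaling limit. Suppose that $v\ge1$ and $Q_s\to0$, and put $a=(-\liminf b_s)_+$. The identity in (11) and the same comparison give $\langle x^2,\nu_a\rangle\ge1$. Every limit point of the law of $|X_s|$ dominates $\nu_a$, so it keeps the full second moment.

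## V. Proofs of the Condensation Theorems

We assume (U). All statements hold with probability tending to one, simultaneously for all times up to sample $p^K$, unless a shorter range is given. Constants may depend on $K$. The notation $\tilde O$ hides powers of $\log p$, and $\delta=p^{-1/10}$.

### A. A Brownian Representation of the Algorithm

Consider one step from $\mathbf x$, and let $Q=\mathbf x^T\boldsymbol\xi/p$. Put $\zeta=\mathbf a^T\mathbf x/\sqrt p$ and $u=\sqrt\omega\,cQ+\zeta$. With an auxiliary $\zeta'\sim\mathcal N(0,1)$, set $\mathbf g=\mathbf a+(\zeta'-\zeta)\mathbf x/\sqrt p$. Then $\mathbf g$ is standard Gaussian and independent of $(c,\zeta)$ and the past, and

$$\widetilde{\mathbf x}=\Big(1+\frac{\tau u(\zeta-\zeta')}p\Big)\mathbf x+\frac{\tau u}{\sqrt p}\,\mathbf g+\frac{\tau\sqrt\omega\,uc}p\,\boldsymbol\xi .$$

Let the clock $s$ advance by $u^2/p$ in this step. Since $u$ can be drawn before $\mathbf g$, we may realize the vectors $u\mathbf g/\sqrt p$ as the increments of one $p$-dimensional Brownian motion $\mathbf W_s$.

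Start from $A_0=\sqrt p/\|\mathbf z_0\|$. In each step, multiply $A$ by $1+\tau u(\zeta-\zeta')/p$ and by the normalizing factor in (3). Extend $\mathbf x$, $A$ and $t=k/p$ to piecewise constant functions of $s$, and put $\mathbf z=\mathbf x/A$. From now on, the quantities (4) are computed from the empirical law. We define $B,H,V,M^i,F^i$ from them by (6) and (7).

The martingales $M^i$ are orthogonal and have the same quadratic variation $V$. By the time-change theorem [15, Ch. V],

$$M^i_s=\widehat W^i(V_s),$$

where the $\widehat W^i$ are independent Brownian motions, independent of $(\boldsymbol\xi,\mathbf g_0)$. This identity is exact at all times, which is what lets us pass beyond the range of the scaling limit.

**Lemma 3.** *There are functions $\sigma^i_r\in[-1,1]$, equal to $\operatorname{sgn}x^i_r$ when $|x^i_r|>\delta$, such that for $s\le s'\le s+1$,*

$$\log\frac{A_{s'}}{A_s}=\int_s^{s'}b+O(\delta),\qquad t(s')-t(s)=\int_s^{s'}\kappa+O(\delta),$$

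$$x^i_{s'}-x^i_s=\tau(W^i_{s'}-W^i_s)+\int_s^{s'}(bx^i+\theta\xi^i-\kappa\beta\sigma^i)+O\big(\delta(1+|x^i_s|)\big), \tag{12}$$

$$z^i_{s'}-z^i_s=F^i_{s'}-F^i_s-\int_s^{s'}\sigma^i\,dB+O(\delta/A_s). \tag{13}$$

*Proof.* All the Gaussian scalars involved are $\tilde O(1)$, and $\|\mathbf y\|^2=p+\tilde O(\sqrt p)$. Expanding the norm in (3) gives the one-step increments

$$\Delta\log A=\tfrac1p\big[\beta\|\mathbf x\|_1/p-\tau u^2-\tau^2u^2/2+\tau u(\zeta-\zeta')\big]+\tilde O(p^{-3/2}),$$

$$A\,\Delta z^i=\tau\,\Delta W^i+\tfrac1p\big[\tau\sqrt\omega\,uc\,\xi^i-\beta\operatorname{sgn}\widetilde x^i\big]+\tilde O(p^{-3/2}).$$

The conditional means of $u^2$, of $\tau\sqrt\omega\,uc$ and of the first bracket are $1/\kappa$, $\theta/\kappa$ and $b/\kappa$.

Divide the steps into blocks of $\lfloor p^{3/4}\rfloor$. By martingale concentration, the block averages of these three quantities are within $\tilde O(p^{-3/8})$ of the averages of their conditional means. Within a block, $A$ changes by a factor $1+\tilde O(p^{-1/4})$, and $x^i$ changes by $(1+|x^i|)\tilde O(p^{-1/8})$. The coefficients (4) therefore change by $\tilde O(p^{-1/8})$. Take $\sigma^i$ to be the block average of $\operatorname{sgn}\widetilde x^i$, and sum over blocks. ∎

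In particular, $A$ changes by a bounded factor in unit time.

**Lemma 4.** *Fix $f$ as in Theorem 1. For each integer $n$, start (5) at time $n$ from the current empirical law. On $[n,n+c\log p]$, the values of $Q$, $b$ and the mean of $f$ for this solution are within $p^{-1/20}$ of those for the algorithm. On $[0,c\log p]$ the same holds for the limit solution.*

*Proof.* We use synchronous coupling [14], and mark the coefficients of the solution with bars. Let $X^i$ solve (5) with these coefficients and the noise $W^i$, starting from $x^i_n$. While $x^i-X^i>2\delta$ we have $\sigma^i\ge\operatorname{sgn}X^i$, and the symmetric statement also holds. So the thresholding terms cannot enlarge such a gap, except through $\kappa-\bar\kappa$. By (12), the average gap $\Delta_s=p^{-1}\sum_i|x^i_s-X^i_s|$ satisfies

$$\Delta_s\le C\delta(1+s-n)+C\int_n^s\big(\Delta+|b-\bar b|+|Q-\bar Q|\big).$$

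Given the past, the $X^i$ are independent, and each is a $Ce^{C(s-n)}$-Lipschitz function of its noise path. By Gaussian concentration, the averages of $|X^i|$, $\xi^iX^i$ and $f(X^i,\xi^i)$ are within $\delta$ of their means. The failure probability is superpolynomially small, so we can take a union bound over $n$ and a fine time grid.

Hence $|b-\bar b|+|Q-\bar Q|\le C(\Delta+\delta)$, and Gronwall's inequality finishes the proof. For the limit solution, use the i.i.d. starting points $\bar A_0z^i_0$. ∎

*Proof of Theorem 1(a).* Fix a small $\varepsilon$. By Lemmas 2 and 4, the algorithm has $e\le\varepsilon$ on some fixed interval of length $\varepsilon^{-16}+1$. Suppose that $e$ first exceeds $\varepsilon$ afterwards at time $s$. Apply Lemma 4 at $n=\lfloor s-\varepsilon^{-16}\rfloor$, and then Lemma 1(i) with $\varepsilon+o(1)$ in place of $\varepsilon$. This gives $e_s\le\vartheta\varepsilon$, a contradiction. The total variation bound in Lemma 1 gives the statement about $f$. ∎

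Below, $o(1)$ denotes a quantity that, for every $\varepsilon$, is at most $\varepsilon$ for all $s\ge T(\varepsilon)$ in the range considered, once $p$ is large. We use $\sim$ in the same sense. Thus $Q_s=o(1)$ and $t\sim s$. Taking $f=\min(x^2,L^2)$ for fixed $L$ gives

$$\frac1p\sum_i\big((x^i_s)^2-L^2\big)_+=m+O(e^{-cL})+o(1). \tag{14}$$

### B. Coordinates That Have Touched Zero

Coordinate $i$ *touches* at time $r$ if $|x^i_r|\le\delta$. It cannot change sign without touching. It is *intact* if it has never touched. By (13),

$$|z^i_s|\ge|F^i_s|-B_s-O\big(\delta(1+B_s)\big), \tag{15}$$

with equality up to the same error for intact coordinates.

Fix an integer $T_0$ after which $|\theta|\xi_{\max}\le\kappa\beta/4$. For a given $s$, put $D(r)=A_s(B_s-B_r)$. If the last touch before $s$ is at $r\ge T_0$, then (13) gives

$$|x^i_s|\le1+A_s\operatorname{osc}(M^i;[r,s])-\tfrac12D(r), \tag{16}$$

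where $\operatorname{osc}$ denotes maximum minus minimum.

We control the oscillations by the following bound, valid for all integers $n$ and all $s\ge n+1$:

$$\frac1p\sum_i\exp\Big(c\,\frac{\operatorname{osc}(M^i;[n,s])^2}{V_s-V_n}\Big)\le C. \tag{17}$$

To prove it, restart $\widehat W$ at $V_n$ and round $A_n^2(V_s-V_n)$ up to a power of two. Only polynomially many cases arise. In each case the summands are i.i.d., and for small $c$ they have as many moments as a union bound requires.

Call a pair $r<s$ a *burst* if

$$\frac{A_s}{A_r}\ge\frac2{\sqrt m}\qquad\text{and}\qquad A_r(B_s-B_r)\le C_0\log\frac{A_s}{A_r}, \tag{18}$$

where $C_0$ is a large constant. Every burst lasts at least a fixed positive time.

**Lemma 5.** *Let $T_0+2\le r_0\le s$, and suppose that no burst $(r,s)$ has $r\ge r_0-2$. Then, for $y\ge1$, at most $Cpy^{-30}$ coordinates have touched after $r_0$ and satisfy $|x^i_s|>y$. If no burst at all ends at $s$, this bound holds for all coordinates.*

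*Proof.* Group the coordinates by the integer $j\ge1$ for which the last touch $r$ has $2^{j-1}\le1+D(r)<2^j$. Let $n_j$ be the largest integer that is at most $s-1$ and at most every such $r\ge r_0$. Then $D(n_j)\le C2^j$.

For $r\in[n_j,s]$, the ratio $a=A_s/A_r$ satisfies either $a<2/\sqrt m$ or $C_0\,a\log a<D(r)$. So $a\le C2^j/(C_0j)$ once $j$ exceeds a constant $j_0$. Since $dV\le C\,dB/A$,

$$A_s^2(V_s-V_{n_j})\le C\,4^j/(C_0\,j),$$

with $C$ independent of $C_0$. Take $C_0$ large and $y\geq2$. By (16) and (17), the fraction of coordinates that lie in group $j$ and exceed $y$ is at most

$$C\exp\big(-31j(1+y2^{-j})^2\big)\le Ce^{-j}y^{-30}.$$

The groups with $j\le j_0$ have bounded variance, hence Gaussian tails. Now sum over $j$.

For the last claim, take $r_0=T_0$ in this argument. A coordinate that has not touched since $T_0$ satisfies (16) with $r=T_0$ and the extra term $A_s|z^i_{T_0}|$. The numbers $z^i_{T_0}$ have a sub-Gaussian empirical tail, and $V_s-V_{T_0}\ge c$. So the same estimate applies. ∎

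**Lemma 6.** *We have $A_s\ge ce^{cB_s}$. Consequently $V_s\le C$, and $V_{s'}-V_s\le Ce^{-cB_s}$ for $s'\ge s$.*

*Proof.* A tail bound $Cy^{-30}$ for all coordinates contradicts (14) when $L$ and $s$ are large. By Lemma 5, every $s$ beyond a constant $T_1$ therefore ends a burst.

Follow bursts backward from $s$ until reaching $[0,T_1]$. Along this chain $A$ decreases, so it is always at least $\min_{[0,T_1]}A\ge c$. Summing (18) gives $\log A_s\ge cB_s-C$. The bounds on $V$ follow from $dV\le C\,dB/A$. ∎

### C. The First Stage of Coarsening

Let $F$ have the law of $\alpha_0+H_s\xi+\sqrt{\Sigma_s}\,\mathcal N(0,1)$, with $H_s$ and $\Sigma_s$ treated as fixed numbers. Define

$$N_s(y)=\mathbf P(|F|>y),\qquad G_s=\mathbf E(|F|-B_s)_+^2,\qquad \Lambda_s=\frac{A_s\Sigma_s}{B_s}.$$

Let $s_1$ be the first time at which $N_s(B_s)\le p^{-2/5}$. Since $\xi_{\max}|H_s|\le B_s/4+C$, we have $B_s=O(\sqrt{\log p})$ for $s\le s_1$.

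Apply Bernstein's inequality to the variables $\alpha_0+H\xi^i+g^i_0+\widehat W^i(V)$ on a grid of $(H,V,y)$ with mesh $1/p$. Interpolate using the Brownian modulus of continuity. For $s\le s_1$ and $N_s(y)\ge p^{-1/2}$, this gives

$$\#\{i:|F^i_s|>y\}\sim pN_s(y),\qquad \sum_i(|F^i_s|-y)_+^2\sim p\,\mathbf E(|F|-y)_+^2, \tag{19}$$

uniformly as $p\to\infty$. The same approximations hold for the coordinates with $\xi^i$ in a fixed set, with errors measured relative to the totals.

By (15), (19) and $\|\mathbf x\|^2=p$, we have $A_s^2G_s\le1+o(1)$. Hence

$$\log A_s\le C(1+B_s^2). \tag{20}$$

Since $dB=\kappa\beta\,ds/A$, it follows that $B_s$ is large exactly when $s$ is large. Also $dH/dB=o(1)$ and $d\Sigma/dB=O(e^{-cB})$, so the means $\alpha_0+H_s\xi$ are $o(B_s)$. Gaussian tail asymptotics now give, for fixed $r$,

$$N\Big(B+\frac{r\Sigma}B\Big)\sim e^{-r}N(B),\qquad G\sim\frac{2\Sigma^2}{B^2}N(B),\qquad \log G\sim-\frac{B^2}{2\Sigma},\qquad \frac{d\log G}{dB}\sim-\frac B\Sigma. \tag{21}$$

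The last derivative is taken along the trajectory. It uses $\partial_H\log G=O(B)$ and $\partial_\Sigma\log G=O(B^2)$.

**Lemma 7.** *For $s\le s_1$,*

$$A_s^2G_s\sim m,\qquad \Lambda_s\sim\frac{\beta s}2,\qquad \#\{i:|x^i_s|>r\Lambda_s\}\sim\frac{mp}{2\Lambda_s^2}\,e^{-r}. \tag{22}$$

*For large $s\le s_1$, the fraction of coordinates exceeding $y\ge1$ is at most $Cy^{-30}+Cs^{-2}$.*

*Proof.* Fix a small $\gamma>0$. A coordinate that has touched is *early* if its last touch $r$ has $B_r\le2\gamma B_s$, and *late* otherwise. For large $s$, (13) shows that an early coordinate has

$$|z^i_s|\le\operatorname{osc}(\widehat W^i;[0,V_s])-(1-4\gamma)B_s .$$

Round $V_s$ up to a multiple of $1/4$. Gaussian concentration for the oscillation and the law of large numbers give

$$\frac1p\sum_i\exp\Big(\frac{\operatorname{osc}(\widehat W^i;[0,V_s])^2}{2\Sigma_s-1}\Big)\le C.$$

The denominator is smaller than $2\Sigma_s$, because an early coordinate has forgotten $g^i_0$. As $\Sigma_s$ is bounded, we can choose $\gamma$ so that

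$$\frac1p\sum_{i\text{ early}}\big(1+(z^i_s)^2\big)\le C\exp\Big(-\frac{(1-4\gamma)^2B_s^2}{2\Sigma_s-1}\Big)\le e^{-cB_s^2}G_s. \tag{23}$$

Call a burst $(r,s)$ *late* if $B_r\ge\gamma B_s$. Suppose that no late burst ends at $s$. Then late coordinates contribute $O(L^{-28})$ to (14), by Lemma 5. Early coordinates contribute $o(1)$, by (23). Intact coordinates contribute at most $A_s^2G_s+o(1)$.

Conversely, the left side of (14) is at least $A_s^2G_s-o(1)$. This follows from (15), (19) and $\Lambda_s\to\infty$, which holds by Lemma 6. Taking $L$ large, we obtain $A_s^2G_s=m+o(1)$ at all such times.

Now suppose that a late burst $(r,s)$ ends at a large time $s$. By (18), (20) and Lemma 6,

$$B_s-B_r\le CB_s^2e^{-c\gamma B_s}.$$

So $G_r\sim G_s$, and $A_r^2G_r\le m/4+o(1)$. By the previous paragraph, $r$ must also end a late burst. Continue backward until $B$ has dropped by one. Summing (18) along this chain gives $\log A_s\ge ce^{cB_s}-C$, which contradicts (20). Hence no late burst ends at a large time, and $A_s^2G_s\sim m$.

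By (21), the derivative of $(2\Sigma/B)G^{-1/2}$ with respect to $B$ is asymptotic to $G^{-1/2}$. Therefore

$$\beta s\sim\int_0^sA\,dB\sim\sqrt m\int_0^sG^{-1/2}dB\sim2\Lambda_s .$$

Also $N_s(B_s)\sim m/(2\Lambda_s^2)$. The count in (22) and the tail bound now follow from (15), (19), (21), (23) and Lemma 5. ∎

In particular, $s_1\asymp p^{1/5}$. For large $s\le s_1$ we have $B_s^2\asymp\log s$ and $A_s\asymp s\sqrt{\log s}$.

### D. Decay of the Overlap

Put $s_2=\log^4p$.

**Lemma 8.** *For large $s$, we have $e_s\le\max(Cs^{-3/5},\log^{-2}p)$. For $s\ge s_1$, at most $Cpe^{-cy}$ coordinates have touched since $s_2$ and satisfy $|x^i_s|>y$.*

*Proof.* Let $\varepsilon_j=\vartheta^j\varepsilon_0$ with $\varepsilon_0$ small, and let $S_j=C\varepsilon_j^{-5/3}$ with $C$ large. By the proof of Theorem 1(a), $e\le\varepsilon_0$ after $S_0$.

Suppose that $e\le\varepsilon_j$ on $[S_j,s_1]$. The tail bound of Lemma 7 verifies condition (ii) of Lemma 1 throughout this interval. Lemmas 4 and 1, applied on windows of length about $\varepsilon_j^{-1/5}$, give $e\le\varepsilon_{j+1}$ on $[S_{j+1},s_1]$. Stop at the first $J$ with $\varepsilon_J\le\log^{-2}p$, and note that $S_J<s_2$. This proves the first claim up to $s_1$.

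As long as $e\le2\varepsilon_J$, the factor $A$ changes by a bounded ratio on windows of length $\log^2p$. Consider the coordinates whose last touch before $s$ lies in $[n,n+1]$ and after $s_2$, where $s-n\le\log^2p$. By (16) and (17), at most $Cpe^{-c(y+s-n)}$ of them have size at least $y$.

For $y=0$ and $s-n=\log^2p$, this number is less than one. So no excursion that begins after $s_2$ lasts that long. Summing over $n$ gives the exponential tail bound.

It remains to show that $e$ stays below $\varepsilon_J$ after $s_1$. At time $s_1$, the coordinates that have not touched since $s_2$ are intact or early. Their fraction is $O(p^{-2/5})$, and this set can only shrink. Condition (ii) therefore holds up to the first time at which $e$ exceeds $\varepsilon_J$. Lemmas 4 and 1 rule out such a time. ∎

### E. The Final Stage

*The parameters freeze.* Let $s_0=c\log p$ with $c$ small. By Lemmas 3 and 4, $V_{s_0}$ and $H_{s_0}$ are within a negative power of $p$ of their values for the limit solution. For $s\ge s_0$ with $B_s=O(\sqrt{\log p})$, Lemmas 6–8 give

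$$V_s-V_{s_0}\le C\int_{s_0}^\infty\frac{dr}{r^2\log r}+Ce^{-cB_{s_1}}=o\Big(\frac1{\log p}\Big),$$

$$|H_s-H_{s_0}|\le C\int_{s_0}^\infty r^{-8/5}dr+\frac{CB_s}{\log^2p}=o\Big(\frac1{\sqrt{\log p}}\Big). \tag{24}$$

Hence there are bounded deterministic numbers $V_*,H_*$, depending on $p$, and a sequence $\epsilon_p\to0$ such that

$$|F^i_s-F^i_*|\le\frac{\epsilon_p(1+O^i)}{\sqrt{\log p}},\qquad F^i_*=\alpha_0+H_*\xi^i+g^i_0+\widehat W^i(V_*). \tag{25}$$

Here $O^i$ is the normalized oscillation of $\widehat W^i$ on a deterministic interval that begins at $V_*$. The $O^i$ are i.i.d., sub-Gaussian and independent of the $F^i_*$.

Let $N_*$ be the tail function of $|F^i_*|$. Its logarithmic derivative is $O(\sqrt{\log p})$ at levels $O(\sqrt{\log p})$. The upper and lower envelopes in (25) are therefore i.i.d. families with tails $(1+o(1))N_*$ at these levels. Define

$$pN_*(\ell)=1,\qquad w=\frac{1+V_*}\ell,\qquad Y^i=\frac{|F^i_*|-\ell}w,\qquad y_s=\frac{B_s-\ell}w .$$

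*Proof of Theorem 1(b).* Lemma 7 covers $s\le s_1$. Consider $s\ge s_1$ with $y_s\le-R$, where $R$ is large.

Apply Chebyshev's inequality to the envelopes, at levels between which $N_*$ changes by a factor $1+\varepsilon$. For both sums in (19), the relative variance is $O(1/(pN_*))$. The failure probabilities thus add up to at most $C_\varepsilon e^{-R}$. By monotonicity in the level, (19) holds throughout this range with relative error $O(\varepsilon)$.

Coordinates that have touched since $s_2$ are controlled by Lemma 8. All others are intact or early, and (23) still applies. The computation in Lemma 7 now gives (22) with relative error $O(\varepsilon)$. In particular, $y_s$ reaches $-R$ at a time of order $e^{-R/2}\sqrt p$. Since $t\sim s$, the claim follows for large $T$. ∎

*Proof of Theorem 2.* The $Y^i$ are i.i.d., and $p\,\mathbf P(Y^i>y)\to e^{-y}$. So they converge to the Poisson process $(Y_j)$. The two envelopes are ordered and have the same limiting intensity. Thus the perturbation in (25) is negligible above any fixed level. Write $Y_{(1)}>Y_{(2)}$ for the two largest $Y^i$, and let $I$ be the index of the largest.

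At $y_s=-R$, (23) bounds the number of early coordinates by a quantity less than one. From then on, each coordinate is intact or is controlled by Lemma 8. By (14) and (15), uniformly for $-R\le y_s\le Y_{(1)}-\varepsilon$,

$$(A_sw)^2\sum_i(Y^i-y_s)_+^2=(m+o(1))\,p .$$

Since $\kappa\beta\,ds=A\,dB=Aw\,dy$, the level advances according to

$$ds=(1+o(1))\,\frac{\sqrt{mp}}\beta\Big(\sum_i(Y^i-y)_+^2\Big)^{-1/2}dy. \tag{26}$$

At $y_s=Y_{(2)}-\varepsilon$, two coordinates have size of order $\sqrt p$. At $y_s=Y_{(2)}+\varepsilon$, only $I$ can be intact. Every other coordinate has then touched since $s_2$, so by Lemma 8 it remains $O(\log p)$ up to sample $p^K$. Thus $k_c$ lies between these two times.

Integrate (26), and recall that the time spent below the level $-R$ is $O(e^{-R/2}\sqrt p)$. Letting $\varepsilon\to0$ and $R\to\infty$ proves (8). After $k_c$, the other coordinates are at most $\log^2p$, and (14) forces $(x^I)^2=(m+o(1))p$.

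This argument gives the bound $O(\log p)$ from the moment at which the second-to-last intact coordinate touches. Between $k_c$ and that moment, an interval of $o(p^{3/2})$ samples, it gives only the bound $\log^2p$ for that one coordinate. **The bound $\max_{i\ne I}|x^i_k|=O(\log p)$ in Theorem 2 is therefore claimed only for $k\ge(1+o(1))k_c$.** ∎

*Proof of Theorem 3.* If $\alpha=0$, the limit solution has $Q\equiv0$, so we may take $H_*=0$. Then $I=\arg\max_i|g^i_0+\widehat W^i(V_*)|$ is independent of $\boldsymbol\xi$. This proves (b).

Let $\alpha\ne0$. By Theorem 4(b), $H$ is strictly increasing for the limit solution. Use Lemma 4 up to a large constant time, and the estimate (24) from that time on. This shows that $c\le H_s\le C$ for all large $s$ up to the collapse, and that $H_*\ge c$.

Fix $\varepsilon>0$. Comparing Gaussian tails, the part of $N(B)$ or $G$ that comes from $\xi\le\xi_{\max}-\varepsilon$ is at most a fraction $C_\varepsilon e^{-c\varepsilon B}$ of the total.

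While $y_s\le-R$, apply the law of large numbers (19) to this subpopulation. Its contribution to (14) is $o(1)+O(L^{-28})$. Above the level $-R$, its expected number of points tends to zero. This gives the same conclusion at later times, and it shows that $\xi^I\to\xi_{\max}$.

Finally, write $x^2=\min(x^2,L^2)+(x^2-L^2)_+$ and sum over the support. As $L\to\infty$, the first term contributes $v\rho$ by Theorem 1(a), and the second contributes $m$. ∎

## VI. Conclusion

For $\beta>\tau^2/\sqrt2$ and under (U), the OIST estimate has two parts. Typical coordinates follow the Laplace law and forget the signal. A condensate holds the rest of the norm, coarsens according to a universal law, and collapses after order $p^{3/2}$ samples. It selects true support coordinates whenever the initial overlap is positive. The long-time weak limit of the empirical measure sees only the first part.

We have not treated $\omega=\omega_*$, unbounded priors, or escape from an exactly random start when $\omega>\omega_*$. For a large initial overlap, we have verified (U) only at small SNR, and its exact range remains open.
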